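# Limits on the convergence rate of functional observers for non-invertible discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract— This work examines how fast a functional observer in Luenberger's sense, that is, one with an invariant manifold $\hat\xi=T(x)$, can converge uniformly over a compact forward-invariant set of a discrete-time nonlinear system. A lower bound on the per-step error factor is derived for $C^1$ observers of every order, and it is shown to be exact for estimation of the full state. For single-output systems in observability canonical form, the worst case under given Lipschitz constants is computed exactly. An observable real analytic system with two states is exhibited for which no such $C^1$ observer of the unmeasured state is exponentially stable. Further examples have arbitrarily fast scalar observers, but no stable observer in this sense with linear error dynamics, even with nonlinear output injection, a nonlinear output map and a merely continuous $T$.**

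## I. Introduction

A functional observer uses the measurements of a process to track a quantity that is not measured. In Luenberger's formulation [1, 2], the observer state follows a function $T(x)$ of the process state. A correctly initialized observer is then exact at all times, and the design task is to make initialization errors decay. The usual full-order and reduced-order observers are of this kind.

For observable linear systems, speed presents no difficulty. If the observability index is $\nu_o$, a scalar functional has an observer of order $\nu_o-1$ whose eigenvalues can be chosen freely [1]. Later work on linear systems has therefore concentrated on reducing the order [3, 4].

Venkateswaran, Wilhite and Kravaris [5] carried Luenberger's definition over to discrete-time nonlinear systems. They characterized the functionals that have a linear observer with given eigenvalues, and recovered the order $\nu_o-1$ for linear systems. They also proposed two ways of going further: raising the order, and allowing nonlinear output injection and a nonlinear output map. Observers with linear dynamics and a nonlinear output map exist near an observable equilibrium under non-resonance conditions [6, 7]. They exist globally, and can be made arbitrarily fast, under distinguishability and regularity assumptions, provided that the dynamics is *invertible* [8, 9]. Without invertibility, there are sufficient conditions for particular observer structures [10] and tests for equivalence to an observer form with as many states as the system [11]. These do not say what observers of unrestricted order and structure can achieve.

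The definition in [5] does not assume invertibility, and the present work determines how far it can be taken in that generality. Three results will be proved, all on a compact forward-invariant set.

1. The best local rate of $C^1$ state observers, over all orders, is given by a differential version of the criterion in [5]. The same formula gives a lower bound for each functional.
2. In observability canonical form, a simple observer of order $\nu_o-1$ is optimal in the worst case among $C^1$ observers of all orders. Exponential stability can be guaranteed if and only if the Lipschitz constants in the unmeasured states sum to less than one.
3. Linear error dynamics can be impossible at every order, even for continuous $T$ and even when a fast scalar observer exists. Thus invertibility cannot be dropped from the existence theory of [8].

Several ideas used here have antecedents. Necessary conditions obtained by linearizing along an invariant manifold appear in continuous time in [12]. For switched and parameter-varying linear systems, estimation has been studied through duality and through gains that depend on past modes [13, 14]. It is also known that a *given* response system, driven by a non-invertible map, may synchronize to a multivalued function of the drive [15], and Tsujii [16] analyzed such systems through transversality of backward branches. The obstructions below apply to *all* response systems of the stated class at once. They do not apply to estimators without an invariant manifold, such as those that store past outputs [17].

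Sections II and III define the rate and the quantity that governs it. Section IV gives the general conditions, and Section V specializes them to the canonical form. Section VI treats linear error dynamics, and Section VII works out an explicit example.

## II. FUNCTIONAL OBSERVERS AND THEIR RATE OF CONVERGENCE

The systems under study have the form

$$x(k+1)=F(x(k)),\qquad y(k)=H(x(k)),\qquad z(k)=q(x(k)) \tag{2.1}$$

with state $x\in\mathbb R^n$, measurement $y\in\mathbb R^p$ and smooth ($C^\infty$) maps $F,H,q$. The operating region is a nonempty compact set $X$ with $F(X)\subseteq X$. The $k$-th iterate of $F$ is written $F^k$, the composition $H\circ F^k$ is written $HF^k$, and $d$ denotes the Jacobian matrix.

**Definition 1** (following [5]): The system

$$\hat\xi(k+1)=\varphi(\hat\xi(k),y(k)),\qquad \hat z(k)=\omega(\hat\xi(k),y(k)),\qquad \hat\xi\in\mathbb R^\nu \tag{2.2}$$

is a *functional observer* of order $\nu$ on $X$ if there is a map $T$ such that

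$$T(F(x))=\varphi(T(x),H(x)),\qquad q(x)=\omega(T(x),H(x)) \tag{2.3}$$

for all $x$ in a neighborhood of $X$. It is a *$C^1$ observer* if $\varphi,\omega,T$ are continuously differentiable. It is a *state observer* if $q$ is the identity map $\mathrm{id}$.

No bound is placed on $\nu$. The choice $T=\mathrm{id}$ covers every observer of the form $\hat x^+=F(\hat x)+L(\hat x,y)(y-H(\hat x))$, where the superscript $+$ denotes the next time step.

For a $C^1$ observer, let $A(x),B(x),C(x),D(x)$ be the derivatives $\partial_\xi\varphi,\partial_y\varphi,\partial_\xi\omega,\partial_y\omega$ at $(T(x),H(x))$. Differentiation of (2.3) gives

$$\begin{aligned} dT(F(x))\,dF(x)&=A(x)\,dT(x)+B(x)\,dH(x),\\ dq(x)&=C(x)\,dT(x)+D(x)\,dH(x).\end{aligned} \tag{2.4}$$

To first order, the error $e(k)=\hat\xi(k)-T(x(k))$ equals $A_k(x(0))e(0)$, where

$$A_k(x)=A(F^{k-1}(x))\cdots A(F(x))A(x),\qquad A_0=I.$$

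**Definition 2:** The *rate* of a $C^1$ observer is

$$\rho=\lim_{k\to\infty}\alpha_k^{1/k},\qquad \alpha_k=\max_{x\in X}\|A_k(x)\|.$$

The limit exists because $\alpha_{k+l}\le\alpha_k\alpha_l$. For linear error dynamics, $\rho$ is the spectral radius of $A$, so a smaller rate means a faster observer.

The observer is called *exponentially stable* if there are $c,\delta>0$ and $0<\mu<1$ such that $|e(k)|\le c\mu^k|e(0)|$ whenever $x(0)\in X$ and $|e(0)|\le\delta$. The following is the usual principle of linearization, in the uniform version needed here.

*Lemma 1: A $C^1$ observer is exponentially stable if and only if $\rho<1$. If $\rho>1$ and $\varphi$ is $C^2$, then arbitrarily small initial errors, with suitable $x(0)\in X$, grow to a fixed positive size.*

**Proof:** Differentiating the stability estimate at $e(0)=0$ gives $\alpha_k\le c\mu^k$. Conversely, if $\alpha_k<1$ for some $k$, the $k$-step error map contracts a small ball, uniformly on $X$. This gives exponential stability.

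Now let $\rho>1$, and choose $1<\rho_1<\rho<\rho_2<\rho_1^2$. Then $\alpha_j\le c\rho_2^j$. Since $\alpha_k\rho_1^{-k}\to\infty$, there are infinitely many $k$ with $\alpha_j\le\alpha_k\rho_1^{j-k}$ for all $j\le k$. For such a $k$, choose $x(0)\in X$ and $e(0)$ with

$$|e(0)|=\varepsilon/\alpha_k,\qquad |A_k(x(0))e(0)|=\varepsilon .$$

Let $j\le k$, and suppose that $|e(i)|\le2\varepsilon\rho_1^{i-k}$ for $i<j$. The remainder in the error equation is quadratic, so

$$|e(j)-A_j(x(0))e(0)|\le c'\varepsilon^2\sum_{i<j}\rho_2^{j-1-i}\rho_1^{2(i-k)}\le c''\varepsilon^2\rho_1^{2(j-k)},$$

with $c''$ independent of $j$ and $k$. For a fixed small $\varepsilon$ with $c''\varepsilon\le1/2$, the supposition follows for $i=j$, and hence for all $i\le k$. Thus $|e(k)|\ge\varepsilon/2$, while $|e(0)|\to0$ as $k\to\infty$. ∎

## III. DESIGNING FUNCTIONAL OBSERVERS WITHOUT INVERTIBILITY

The criterion of [5] asks that a combination of $q,qF,\dots,qF^\nu$ be a constant-coefficient combination of $H,HF,\dots,HF^\nu$. To cover nonlinear observers, three changes will be made: differentials replace functions, the coefficients may vary, and a remainder is allowed.

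A *remainder of length $k$* for $q$ is a function of the form

$$E(x)=d(qF^k)(x)-\sum_{i=0}^k\beta_i(F^i(x))\;d(HF^i)(x), \tag{3.1}$$

where the $\beta_i$ are continuous matrix functions on $X$. Define

$$\delta_k(q)=\inf_{\beta_0,\dots,\beta_k}\ \max_{x\in X}\|E(x)\|. \tag{3.2}$$

The essential feature of (3.1) is the argument of $\beta_i$. The weight given to the measurement at time $i$ depends on the state at time $i$, and not on how that state was reached.

This is no restriction when $F$ is injective on $X$. If, in addition, the rows of $dH,\dots,d(HF^k)$ span $\mathbb R^{1\times n}$ at every point of $X$, then $d(qF^k)$ is a combination of them with coefficients continuous in $x$. These coefficients are continuous functions of $F^i(x)$, and they extend from $F^i(X)$ to $X$ by Tietze's theorem. Hence $\delta_k(q)=0$.

When a state has several predecessors, one weight has to serve all of them. The next section shows that $\delta_k$ measures the resulting loss.

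## IV. NECESSARY AND SUFFICIENT CONDITIONS FOR A PRESCRIBED RATE

*Proposition 1: Let $\bar\rho>0$. System (2.1) has a $C^1$ state observer on $X$, of some order, with rate less than $\bar\rho$ if and only if*

$$\delta_k(\mathrm{id})<\bar\rho^{\,k}\quad\text{for some }k\ge1. \tag{4.1}$$

*Moreover, for any $q$, the rate of every $C^1$ functional observer for $q$ satisfies*

$$\rho\ \ge\ \limsup_{k\to\infty}\delta_k(q)^{1/k}. \tag{4.2}$$

**Proof: Necessity:** Iterating the first equation of (2.4),

$$d(TF^k)(x)=A_k(x)\,dT(x)+\sum_{i=0}^{k-1}A_{k-1-i}(F^{i+1}(x))\,B(F^i(x))\,d(HF^i)(x).$$

In (3.1), choose

$$\beta_k=D,\qquad \beta_i(x)=C(F^{k-i}(x))\,A_{k-1-i}(F(x))\,B(x)\quad(i<k).$$

By the second equation of (2.4), the remainder is $C(F^k(x))A_k(x)\,dT(x)$. Therefore $\delta_k(q)\le c\,\alpha_k$ with $c$ independent of $k$. This proves (4.2), and the necessity of (4.1) follows by taking $q=\mathrm{id}$.

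**Sufficiency:** Let $E$ and $E'$ be remainders for $\mathrm{id}$, of lengths $k$ and $l$. Then $E(F^l(x))E'(x)$ is a remainder of length $k+l$, because $E(F^l(x))$ is a continuous function of $F^i(x)$ for every $i\le l$. Consequently

$$\delta_{k+l}(\mathrm{id})\le\delta_k(\mathrm{id})\,\delta_l(\mathrm{id}). \tag{4.3}$$

By (4.1) and (4.3), there is $N\ge2$ with $\delta_{N-1}(\mathrm{id})\max_X\|dF\|<\bar\rho^{\,N}$. Multiply a nearly optimal remainder of length $N-1$ on the left by $dF(F^{N-1}(x))$. This gives continuous $n\times p$ matrix functions $L_0,\dots,L_{N-1}$ such that

$$S_N(x)=dF^N(x)-\sum_{i=0}^{N-1}L_{N-1-i}(F^i(x))\,d(HF^i)(x)$$

satisfies $\max_X\|S_N\|<\bar\rho^{\,N}$. The inequality is strict, so the $L_j$ may be replaced by polynomial approximations. The matrix $S_N$ is the last term of the recursion

$$S_0=I,\qquad S_{j+1}(x)=S_j(F(x))\,dF(x)-L_j(x)\,dH(x). \tag{4.4}$$

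Consider the following system with state $(\hat x,w_1,\dots,w_{N-1})\in\mathbb R^{Nn}$ and output $\hat x$, in which $r=y-H(\hat x)$ and $w_N=0$:

$$\begin{aligned}\hat x^+&=F(\hat x)+w_1+L_0(\hat x)r,\\ w_j^+&=w_{j+1}+L_j(\hat x)r-S_j(F(\hat x))\big(w_1+L_0(\hat x)r\big),\qquad 1\le j\le N-1.\end{aligned} \tag{4.5}$$

It satisfies (2.3) with $T(x)=(x,0,\dots,0)$. Write $v$ for the variation of $\hat x$, and put $u=w_1-L_0(x)\,dH(x)v$. The linearized error equations are

$$v^+=dF(x)v+u,\qquad w_j^+=w_{j+1}-L_j(x)\,dH(x)v-S_j(F(x))u.$$

Introduce $e_0=v$ and $e_j=w_j+S_j(x)v$ for $1\le j\le N-1$. This change of variables and its inverse are bounded on $X$. By (4.4),

$$e_j^+=e_{j+1}\quad(0\le j\le N-2),\qquad e_{N-1}^+=S_N(x)e_0 .$$

Hence $e_j(k+N)=S_N(x(k+j))\,e_j(k)$ for every $j$. The rate of (4.5) is therefore at most $\max_X\|S_N\|^{1/N}<\bar\rho$. ∎

In view of (4.3), the infimum of the rates of all $C^1$ state observers is

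$$\rho_*=\lim_{k\to\infty}\delta_k(\mathrm{id})^{1/k}. \tag{4.6}$$

An exponentially stable one exists exactly when $\delta_k(\mathrm{id})<1$ for some $k\ge1$. The proof supplies its equations, and the output $\hat z=q(\hat x)$ turns (4.5) into an observer for any functional.

## V. FUNCTIONAL OBSERVERS FOR SYSTEMS IN OBSERVABILITY CANONICAL FORM

Proposition 1 will now be applied to systems with $n\ge2$ and

$$F(x)=(x_2,\dots,x_n,f(x)),\qquad H(x)=x_1. \tag{5.1}$$

Here $x(k)=(y(k),\dots,y(k+n-1))$. The system is globally observable with index $\nu_o=n$, and so is its linearization along every trajectory.

Remark 5.1: For (5.1) and $z=x_n$, the bound (4.2) is exact. Indeed, $x_j\circ F^k=x_n\circ F^{k-n+j}$ for $k\ge n$, so $\delta_k(\mathrm{id})\le\sum_j\delta_{k-n+j}(x_n)$. Also $\delta_k(x_n)\le\delta_k(\mathrm{id})$. The right-hand side of (4.2) therefore equals $\rho_*$.

For positive numbers $\gamma=(\gamma_2,\dots,\gamma_n)$, let $\lambda(\gamma)$ be the positive root of

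$$\lambda^{n-1}=\gamma_2+\gamma_3\lambda+\dots+\gamma_n\lambda^{n-2}. \tag{5.2}$$

Dividing by $\lambda^{n-1}$ shows that this root is unique and continuous in $\gamma$. It is less than one exactly when $\gamma_2+\dots+\gamma_n<1$. Below, $\partial_j=\partial/\partial x_j$.

*Lemma 2: For system (5.1), let $K\subseteq X$ and let $c=(c_2,\dots,c_n)$ have positive entries. Suppose that for every $x\in K$ and all signs $\sigma_2,\dots,\sigma_n\in\{-1,1\}$, there is $x'\in K$ with*

$$F(x')=x,\qquad \sigma_j\,\partial_jf(x')\ge c_j\quad(j=2,\dots,n). \tag{5.3}$$

*If $q$ is scalar and $\partial_jq(\bar x)\ne0$ for some $\bar x\in K$ and some $j\ge2$, then every $C^1$ functional observer for $q$ has rate at least $\lambda(c)$.*

**Proof:** Put $\lambda=\lambda(c)$. For a row vector $\eta$, define

$$W(\eta)=\sum_{j=2}^n\lambda^{j-2}|\eta_j|.$$

Fix $k$ and $\beta_0,\dots,\beta_k$. A trajectory will be built backward in time, starting from $x(k)=\bar x$ and $\eta(k)=dq(\bar x)-\beta_k(\bar x)\,dH$.

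Given $x(i+1)\in K$ and $\eta=\eta(i+1)$, choose signs with $\sigma_j\eta_{j-1}\eta_n\ge0$. Let $x(i)$ be a predecessor of $x(i+1)$ given by (5.3), and set

$$\eta(i)=\eta\,dF(x(i))-\beta_i(x(i))\,dH.$$

The last term changes only the first component. For $j\ge2$, the choice of signs gives

$$|\eta_j(i)|=|\eta_{j-1}+\eta_n\,\partial_jf(x(i))|\ge|\eta_{j-1}|+c_j|\eta_n|.$$

Multiplying by $\lambda^{j-2}$, summing and using (5.2),

$$W(\eta(i))\ge\sum_{j=3}^n\lambda^{j-2}|\eta_{j-1}|+\lambda^{n-1}|\eta_n|=\lambda\,W(\eta(i+1)).$$

By the chain rule, $\eta(0)$ is the remainder (3.1) at $x(0)$, and it satisfies $W(\eta(0))\ge\lambda^kW(dq(\bar x))$. The $\beta_i$ were arbitrary and $W(dq(\bar x))>0$. Thus $\delta_k(q)$ is at least a fixed positive multiple of $\lambda^k$, and (4.2) applies. ∎

*Proposition 2: Consider the systems (5.1) with $z=x_n$, in which $f$ is smooth and bounded and*

$$|\partial_jf|\le\gamma_j\qquad(j=2,\dots,n). \tag{5.4}$$

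*No bound is imposed on the derivative in the measured state $x_1$. Take $X=[-M,M]^n$ with $M\ge\sup|f|$.*

*(a) Each such system has a smooth functional observer of order $n-1$ and rate at most $\lambda(\gamma)$.*

*(b) For one such system, every $C^1$ functional observer, of any order, has rate at least $\lambda(\gamma)$. For every $\varepsilon>0$, there is a real analytic one for which every such observer has rate at least $\lambda(\gamma)-\varepsilon$.*

**Proof: Upper bound:** Take $T(x)=(x_2,\dots,x_n)$ and copy the model:

$$\hat x_j^+=\hat x_{j+1}\quad(2\le j<n),\qquad \hat x_n^+=f(y,\hat x_2,\dots,\hat x_n),\qquad\hat z=\hat x_n. \tag{5.5}$$

Put $\lambda=\lambda(\gamma)$ and $\|e\|=\max_{j\ge2}\lambda^{2-j}|\hat x_j-x_j|$. By (5.2) and (5.4), $\|e^+\|\le\lambda\|e\|$ for errors of any size.

**Lower bound:** Put $R=2^{n-1}$ and $\Gamma=\sum_j\gamma_j$. Choose smooth functions $b_2,\dots,b_n,s:\mathbb R\to[-1,1]$ with two properties:

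- The vector $(b_2(t),\dots,b_n(t))$ runs through all sign vectors as $t$ runs through $0,1,\dots,R-1$.
- $s(0)=0$, $s'(0)=1$ and $|s'|\le1$.

For large $a$, define

$$f(x)=\sin(2\pi ax_1)+\sum_{j=2}^n\gamma_j\,b_j(ax_1)\,s(x_j),\qquad K=[-R/a,R/a]^n. \tag{5.6}$$

Then (5.4) holds and $K\subset X$. Given $x\in K$ and $t\in\{0,\dots,R-1\}$, look for a predecessor

$$x'=\big((t+\tau)/a,\ x_1,\dots,x_{n-1}\big).$$

The difference $f(x')-x_n$ is $\sin2\pi\tau$ plus a term of modulus at most $(1+\Gamma)R/a$. Since $\sin2\pi\tau\ge4\tau$ on $[0,1/4]$, it has a zero with $|\tau|\le(1+\Gamma)R/(4a)$ once $a$ is large. The resulting $x'$ lies in $K$, and

$$\partial_jf(x')=\gamma_j\,b_j(t+\tau)\,s'(x_{j-1}).$$

Choose $b_j$ constant near each of $0,\dots,R-1$, and $s'=1$ near $0$. Then (5.3) holds with $c=\gamma$ for large $a$, and Lemma 2 gives the first assertion.

For the second, take $s=\sin$ and $b_j=\cos(\pi p_j)$, where the polynomials $p_j$ interpolate suitable values $0$ and $1$. As $a\to\infty$, $\partial_jf(x')\to\gamma_jb_j(t)$ uniformly in $x\in K$. Lemma 2 then applies with $c$ arbitrarily close to $\gamma$. ∎

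*Corollary: All systems in the class of Proposition 2 have an exponentially stable $C^1$ functional observer if and only if $\gamma_2+\dots+\gamma_n<1$.*

Luenberger's order $\nu_o-1$ therefore suffices for the best worst-case rate, but the free assignment of that rate is lost. For this class, a restriction on the Lipschitz constants cannot be removed by better gains or by additional observer states.

## VI. NON-EXISTENCE OF FUNCTIONAL OBSERVERS WITH LINEAR ERROR DYNAMICS

The most general linearization problem posed in [5, Remark 4.1] asks for a functional observer

$$\hat\xi(k+1)=A\hat\xi(k)+\mathcal B(y(k)),\qquad\hat z(k)=\omega(\hat\xi(k),y(k)), \tag{6.1}$$

where the constant matrix $A$ has all its eigenvalues in the open unit disc. Section V excludes this only when $T$ is $C^1$ and the Lipschitz constants are large. Both restrictions will now be removed.

*Proposition 3: Let $\gamma>0$, and consider (5.1) with $n=2$, $z=x_2$, $X=[-1-\gamma,1+\gamma]^2$ and*

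$$f(x)=\sin(2\pi ax_1)+\gamma\cos(\pi ax_1)\sin x_2. \tag{6.2}$$

*This system has a scalar real analytic functional observer with $|e(k)|\le\gamma^k|e(0)|$. For all sufficiently large $a$, it has no functional observer (6.1) with continuous $T$, for any $\nu$, stable $A$, $\mathcal B$ and $\omega$. More precisely, every continuous solution on $X$ of*

$$T(F(x))=AT(x)+\mathcal B(x_1), \tag{6.3}$$

*with $A$ stable, is constant on $K=[-2/a,2/a]^2$.*

**Proof:** The scalar observer is (5.5). If $T$ is constant on $K$, then $\omega(T(x),x_1)$ cannot equal $x_2$ there. It remains to prove the last assertion. Two inverse branches of $F$ will be used, first to show that $T$ is smooth near $K$, and then to show that it is constant.

**Inverse branches:** By the implicit function theorem, the equations

$$\sin2\pi\tau\pm\gamma\cos\pi\tau\,\sin x_1=x_2$$

have analytic solutions $\tau_\pm(x)$ near the origin, with $\tau_\pm(0)=0$. These do not depend on $a$. On $\tilde K=[-3/a,3/a]^2$, define

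$$g_+=\tau_+/a,\qquad g_-=(1+\tau_-)/a,\qquad G_\pm(x)=(g_\pm(x),x_1).$$

For large $a$ we have $\tilde K\subset X$ and $|g_\pm|<2/a$. Thus $G_\pm$ map each of $K$ and $\tilde K$ into itself, and $F\circ G_\pm=\mathrm{id}$. Differentiating $f(G_\pm(x))=x_2$ gives

$$dg_\pm=\kappa_\pm\,[\,\mp m_\pm,\ 1\,], \tag{6.4}$$

where

$$\kappa_\pm=\frac1{(\partial_1f)\circ G_\pm},\qquad m_\pm=\pm(\partial_2f)\circ G_\pm=\gamma\cos(\pi\tau_\pm)\cos x_1 .$$

For large $a$, these functions are positive on $\tilde K$, and $\kappa_\pm=O(1/a)$. The function $h=1/(m_++m_-)$ does not depend on $a$.

Give $\mathbb R^2$ the norm $|v|_a=\max(\sqrt a\,|v_1|,|v_2|)$. In this norm, both

$$\theta=\max_{\pm,\,\tilde K}\|dG_\pm\|\qquad\text{and}\qquad\theta'=\max_{\tilde K}|G_+-G_-|_a$$

are $O(a^{-1/2})$. The maximum and the Lipschitz constant of $h$ on $\tilde K$ stay bounded as $a\to\infty$. Fix $a$ so large that

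$$\theta<1,\qquad 2\theta\max h+\theta'\operatorname{Lip}(h)<1. \tag{6.5}$$

This choice does not involve the observer.

**Smoothness of $T$:** Fix one of the two signs, and drop it from $G,g,m,\kappa$. By (6.3), the function $u_0=\mathcal B\circ g$ equals $T-A\,T\circ G$, so it is continuous on $\tilde K$. Iteration gives

$$T=\sum_{j\ge0}A^ju_j,\qquad u_j=u_0\circ G^j=\mathcal B\circ g\circ G^j. \tag{6.6}$$

The $u_j$ are uniformly bounded, and $\sum_j\|A^j\|<\infty$.

By (6.4) and induction, $d(g\circ G^j)$ is a nonzero multiple of $[\mp m_j,\ 1]$, where

$$m_0=m,\qquad m_{j+1}=m+\frac1{\kappa\cdot(m_j\circ G)}.$$

In particular,

$$0<\min m\le m_j\le\max m+\frac1{\min\kappa\,\min m}.$$

The derivatives of $m_j$ of each order are also bounded independently of $j$. To see this, put $\mu_j=\log m_j$. Then

$$\mu_{j+1}(x)=\Psi(x,\mu_j(G(x))),\qquad\Psi(x,\mu)=\log\big(m(x)+e^{-\mu}/\kappa(x)\big),$$

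and $|\partial\Psi/\partial\mu|<1$. Suppose the derivatives of $\mu_j$ of order less than $r$ are bounded uniformly in $j$. The chain rule gives

$$\sup\|d^r\mu_{j+1}\|\le\theta^r\sup\|d^r\mu_j\|+c_r,$$

with $c_r$ independent of $j$. Since $\theta<1$, the uniform bound follows for order $r$.

The function $u_j$ is constant along the integral curves of the vector field $Z_j=(1,\pm m_j)$. Hence, for smooth $\psi$ with compact support in the interior of $\tilde K$,

$$\int u_j\operatorname{div}(\psi Z_j)\,dx=0. \tag{6.7}$$

This needs no derivative of $u_j$: change variables in $\int u_j\psi\,dx$ by the flow of $Z_j$, and differentiate at time zero.

Let $\chi$ be smooth with compact support in the interior of $\tilde K$. Let $\zeta\in\mathbb R^2\setminus\{0\}$ satisfy $\pm\zeta_1\zeta_2\ge0$, with the sign fixed above. Then $\ell_j=\zeta\cdot Z_j$ satisfies

$$|\ell_j|=|\zeta_1|+m_j|\zeta_2|\ge c|\zeta|$$

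for a constant $c>0$ independent of $j$. Taking $\psi=\chi e^{\mathrm i\zeta\cdot x}/(\mathrm i\ell_j)$ in (6.7) gives

$$\int u_j\,\chi\,e^{\mathrm i\zeta\cdot x}dx=\mathrm i\int u_j\operatorname{div}(\chi Z_j/\ell_j)\,e^{\mathrm i\zeta\cdot x}dx.$$

Apply this identity $r$ times. Each application gains a factor $|\zeta|^{-1}$, and the derivative bounds on $m_j$ make the constants independent of $j$. Summing with the weights $A^j$ in (6.6),

$$\Big|\int T\chi\,e^{\mathrm i\zeta\cdot x}dx\Big|\le c'_r\,|\zeta|^{-r}\qquad\text{for every }r.$$

Every $\zeta$ satisfies the sign condition for at least one of the two branches, and both branches represent the same $T$. The Fourier transform of $\chi T$ therefore decays faster than any power in all directions. Thus $T$ is smooth in the interior of $\tilde K$, which contains $K$.

**Constancy of $T$:** Put $P=\partial_2T$. Differentiate (6.3) with respect to the second coordinate at the point $G_\pm(x)$, for $x\in K$. The injection term drops out, leaving

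$$\partial_1T(x)\pm m_\pm(x)P(x)=A\,P(G_\pm(x)). \tag{6.8}$$

Subtracting the two equations,

$$P=h\,A\,(P\circ G_+-P\circ G_-). \tag{6.9}$$

Choose a norm on $\mathbb R^\nu$ in which $\|A\|\le1$. Let $\Lambda$ be the Lipschitz constant of $P$ on $K$, which is finite by the previous step. Equation (6.9) implies

$$\Lambda\le\big(2\theta\max h+\theta'\operatorname{Lip}(h)\big)\Lambda .$$

By (6.5), $\Lambda=0$, so $P$ is constant on $K$. Then (6.9) gives $P=0$, and (6.8) gives $\partial_1T=0$. ∎

Remark 6.1: Apart from smoothness, the proof uses only two inverse branches with $|g_\pm|<2/a$, the positivity of $\kappa_\pm$ and $m_\pm$, and (6.5). These properties persist under small $C^2$ perturbations of $f$. Constancy of $T$ on $K$ therefore holds for a $C^2$-open set of smooth nonlinearities.

## VII. CASE STUDY

Consider the real analytic system

$$\begin{aligned}x_1(k+1)&=x_2(k),\\ x_2(k+1)&=\sin\big(7x_1(k)+2x_2(k)\big),\\ y(k)&=x_1(k),\qquad z(k)=x_2(k).\end{aligned} \tag{7.1}$$

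Every trajectory enters $X=[-1,1]^2$ within two steps, and two consecutive measurements determine the state.

Take $K=[-\tfrac12,\tfrac12]^2$ and $x\in K$. The predecessors of $x$ are the points $(t,x_1)$ with $\sin(7t+2x_1)=x_2$. As $t$ runs over $[-\pi/7,\pi/7]\subset(-\tfrac12,\tfrac12)$, the angle covers a full period. So $x$ has two predecessors in $K$ at which

$$\partial_2f=\pm2\sqrt{1-x_2^2}.$$

Lemma 2 applies with $c_2=\sqrt3$. Together with Remark 5.1 and the observer (5.5), it gives

$$\sqrt3\le\rho_*\le2. \tag{7.2}$$

Every $C^1$ functional observer for $z$, of any order, has rate at least $\sqrt3$. By Lemma 1, none is exponentially stable, and those with $C^2$ dynamics amplify some arbitrarily small initialization errors to a fixed size.

The conclusion is robust. Enlarge $X$ to $[-3,3]\times[-2,2]$, which $F$ maps into its interior, and let $(\tilde F,\tilde H)$ be smooth and sufficiently $C^1$-close to $(F,H)$ near $X$. The map $(\tilde H,\tilde H\tilde F)$ is then a change of coordinates close to the identity. It restores the form (5.1), with a nonlinearity $C^1$-close to $f$. The two predecessors persist, since $|\partial_1f|\ge7\sqrt3/2$ at them. Every $C^1$ functional observer for $z$ in the perturbed system therefore has rate at least $1.7$.

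Remark 7.1: An oscillating nonlinearity is not needed. Take $f=40-x_1^2+\tfrac12x_1x_2$, and let $X=K$ be the set of states whose forward orbits stay in $[-10,10]^2$. This set is compact and contains the equilibrium $(8,8)$. For $x\in X$, the polynomial $t^2-\tfrac12x_1t+x_2-40$ is negative at $t=\pm3.5$ and nonnegative at $t=\pm10$. Its roots give two predecessors $(t,x_1)\in X$, at which $\partial_2f=t/2$ has opposite signs. By Lemma 2, every $C^1$ functional observer for $x_2$ has rate at least $7/4$.

Remark 7.2: The invariant manifold is essential to these bounds. The estimator

$$\hat\xi(k+1)=y(k),\qquad\hat z(k)=\sin\big(7\hat\xi(k)+2y(k)\big)$$

reproduces $z(k)$ in (7.1) exactly for $k\ge1$. It falls outside Definition 1, because $y(k-1)$ is not a function of $x(k)$. For (7.1), a smooth and exponentially stable estimator must give up the invariant manifold, as designs based on stored outputs [17] do.

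## VIII. Conclusions

For observers with an invariant manifold over a compact forward-invariant set, the best local rate of $C^1$ state estimation has been determined over all orders, together with a lower bound for each functional. In observability canonical form, the exact worst-case rate is the positive root of (5.2), and it is attained at Luenberger's order. The examples show that, without invertibility, observability guarantees neither an exponentially stable $C^1$ observer of this kind nor, when one exists, an observer with linear error dynamics and continuous $T$. Non-differentiable observers with nonlinear dynamics are not covered by these results.
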